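\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bit}[2]{{#1}^{(#2)}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the Expressivity Gap in Deep Reinforcement Learning:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dong, Luo and Ma that a one-dimensional MDP with three-piece dynamics can force every near-optimal policy to have exponentially many pieces in the horizon $H$. The proof integrates the Bellman equation of the given policy over the state space and makes one change of variables on each piece. It uses neither the optimal value function nor the state distributions of the policy. It gives $\Omega(2^H/H)$ pieces for every approximation ratio above $e/(e+1)\approx 0.731$, whereas the original theorem assumes the ratio $0.92$. A separate argument shows that both the order $2^H/H$ and the threshold $e/(e+1)$ are best possible.
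\end{abstract}

\section{Introduction}

A deep reinforcement learning (RL) algorithm may use its neural networks to represent the dynamics, or to represent a policy or a $Q$-function. \citet{dong2019} showed that these choices can differ exponentially in cost. For each effective horizon $H$ they built a Markov decision process (MDP) $M_H$ on the unit interval whose dynamics has at most three linear pieces per action. Their main theorem (Theorem~4.3 there\footnote{We follow the numbering of the arXiv version.}) says that a policy earning $92\%$ of the optimal reward in $M_H$ has $\Omega(\exp(cH)/H)$ pieces, for a universal $c>0$. Hence no ReLU network of constant depth and polynomial width represents such a policy.

Their proof compares the given policy with the \emph{optimal} one. For this it needs to know what the optimal value function is, how much each wrong action costs, and how often the given policy visits the states where it errs.

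In this paper we compare the given policy with the \emph{idle} one, which always plays action $0$. Under the idle policy the state follows the doubling map, stays uniformly distributed, and earns $H/2$ in total. Playing action $1$ on an interval amounts to translating the interval by $2^{-H-1}$ before doubling it. An integral over the interval notices this translation only at the endpoints. So each piece of a policy is worth at most $H^2 2^{-H-1}$ in extra reward, however long the piece is. Since one explicit policy beats the idle one by about $H/(2e)$, the theorem follows.

The paper contains the following.
\begin{itemize}
\item[1.] A self-contained proof of the theorem, for the same MDP, with $c=\ln 2$ and with any ratio above $e/(e+1)$ in place of $0.92$. The whole proof is in Section~\ref{sec:main}.
\item[2.] Policies showing that this bound cannot be improved in its order or in its range of ratios (Section~\ref{sec:tight}).
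\item[3.] The same lower bound for randomized policies, and for the Lipschitz variant of $M_H$ (Appendix~\ref{app:extension}).
\end{itemize}
The first item does not depend on the other two.

\section{Related Work}

\paragraph{Comparison with the Original Proof.}
The only earlier proof of the theorem that we know is that of \citet[Appendices B.1--B.3]{dong2019}. We take from them the MDP, its interpretation as a shift of binary digits, and the policy $\pi_0$ used below. Their argument has three parts.
\begin{itemize}
\item {\bf Solving the MDP.} They verify the Bellman optimality equation for a closed-form $V^\star$, by a case analysis of binary carries (their Theorem~4.2). We need only the mean reward of one policy, and that policy never causes a carry.
\item {\bf Charging for wrong actions.} They write the loss as a sum of advantages and bound the advantage on dyadic cells where the policy is constant (their Lemmas~B.1 and~B.3). We need no bound on the cost of a wrong action.
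\item {\bf Tracking the state distribution.} By induction on time they construct a minorant of the state density that is constant on each of $2^H$ cells, and bound the mass it loses (their Lemma~B.4). The observation that few pieces barely disturb the uniform distribution is theirs, and it also drives our proof. Here it enters as the one-line inequality~\eqref{eq:shift}, with no cells, densities or induction.
\end{itemize}
Averaging the Bellman equation of one policy over the state distribution of another is a standard device. It underlies the performance difference lemma of \citet{kakade2002}, which the original proof also uses. What we change is the pairing. The original pairs the optimal value function with the state distributions of the given policy, and both have to be analyzed. We pair the value function of the given policy, which only needs to be bounded, with the uniform distribution.

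\paragraph{Other Related Theoretical Work.}
\citet{zhu2024} and \citet{feng2024} separate models from optimal value functions or policies by circuit and computational complexity. They use different MDPs and do not reprove the theorem considered here. Counting the linear pieces of a ReLU network is standard \citep{pascanu2013,telgarsky2016}. In control theory, \citet{fagnani2005} study the trade-off between the number of intervals of a quantized scalar feedback and its performance. The policies of Section~\ref{sec:tight} wait for a chaotic orbit to enter a small set and then hold it there, an idea due to \citet{ott1990}. The set we use appears, for another purpose, in the proof of Theorem~4.5 of \citet{dong2019}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Markov Decision Process.}
The states are $s\in[0,1)$ and the actions are $a\in\{0,1\}$. We write $f$ for the deterministic dynamics, $r$ for the reward, $\gamma$ for the discount factor, and $H=(1-\gamma)^{-1}$. A policy is a Borel map $\pi$ from states to actions. Starting from $s_1=s$, it generates $a_h=\pi(s_h)$ and $s_{h+1}=f(s_h,a_h)$. The initial state is uniform, and we put
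\[
V^\pi(s)=\sum_{h\ge1}\gamma^{h-1}r(s_h,a_h),\qquad
\eta(\pi)=\int_0^1V^\pi(s)\,ds,\qquad
\eta^\star=\sup_\pi\eta(\pi).
\]

\paragraph{Pieces and Neural Networks.}
A function has $z$ pieces if $[0,1)$ can be partitioned into $z$ intervals on each of which it is affine. A policy takes only two values, so it is constant on each piece. We regard a $Q$-function as the vector-valued function $(Q(\cdot,0),Q(\cdot,1))$. If it has $m$ pieces, then its greedy policy, with ties going to a fixed action, has at most $2m$, because an affine function changes sign at most once. The same holds for a policy obtained by thresholding a scalar function. A ReLU network with scalar input and $L$ hidden layers of width $d$ has at most $(d+1)^L$ pieces, because each layer adds at most $d$ breakpoints to each existing piece.

\paragraph{Notation.}
The $h$-th binary digit of $s$ is $\bit{s}{h}=\lfloor 2^hs\rfloor\bmod 2$. For uniform $s$ the digits are independent fair bits. We write $\ind[\cdot]$ for an indicator and $[x]_+=\max\{x,0\}$.

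\section{Approximability of Policies and $Q$-functions}\label{sec:gap}

We recall the construction in Section~\ref{sec:construction}, prove the lower bound in Section~\ref{sec:main}, and discuss its tightness in Section~\ref{sec:tight}.

\subsection{The construction of Dong, Luo and Ma}\label{sec:construction}

\begin{definition}[{\citealp[Definition 4.1]{dong2019}}]\label{def:MDP}
For an integer $H\ge4$, let $\gamma=1-1/H$, $\kappa=2^{-H}$ and $\eps=2(\gamma^{H-1}-\gamma^H)$. The MDP $M_H$ has dynamics and reward
\[
f(s,a)=(2s+\kappa a)\bmod 1,\qquad r(s,a)=\bit{s}{1}-\eps a .
\]
\end{definition}

Thus each step pays the leading digit of the state and shifts the digits to the left. For a fee $\eps$, the agent may then add $1$ in position $H$.

\subsection{The lower bound}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix $\rho$ with $e/(e+1)<\rho\le1$. If a policy $\pi$ for $M_H$ has $z$ pieces and $\eta(\pi)\ge\rho\,\eta^\star$, then
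\[
z\;\ge\;\left(\rho\Big(1+\frac1e\Big)-1-\frac{3}{eH}\right)\frac{2^H}{H}\;=\;\Omega\!\left(\frac{2^H}{H}\right).
\]
\end{theorem}

For $\rho=0.92$ this gives $z\ge 2^H/(5H)$ whenever $H\ge20$, which is Theorem~4.3 of \citet{dong2019} with $c=\ln2$. The piece counts in Section~\ref{sec:prelim} then give their conclusions about $Q$-functions and networks.

\begin{corollary}\label{cor:Q}
Let $\rho$ be as above and $\eta(\pi)\ge\rho\,\eta^\star$. If $\pi$ is greedy for $Q$, then $Q$ has $\Omega(2^H/H)$ pieces. If $\pi$ or $Q$ is given by a ReLU network with $L$ hidden layers of width $d$, then $(d+1)^L=\Omega(2^H/H)$. In particular, constant depth forces the width to be exponential in $H$.
\end{corollary}

The theorem follows from two estimates: few pieces gain little over the idle reward $H/2$, while a constant-factor gain is available.

\begin{lemma}\label{lem:few}
Every policy $\pi$ with $z$ pieces satisfies $\eta(\pi)\le\frac H2\left(1+zH2^{-H}\right)$.
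\end{lemma}

\begin{lemma}\label{lem:good}
The optimal reward satisfies $\eta^\star\ge\frac H2\left(1+\frac1e-\frac3{eH}\right)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lemmas give $1+zH2^{-H}\ge\rho\left(1+\frac1e-\frac3{eH}\right)$. Solve for $z$ and use $\rho\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Let $W(s)=\sum_{h\ge1}\gamma^{h-1}s_h^{(1)}$ be the value of $\pi$ with the fees waived, extended to $\R$ with period $1$. Then $0\le W\le H$, and on $[0,1)$ we have $V^\pi\le W$ and
\begin{equation}\label{eq:bellman}
W(s)=\bit{s}{1}+\gamma\,W\big(2s+\kappa\pi(s)\big).
\end{equation}
On a piece with endpoints $u\le v$ and action $a$,
\begin{equation}\label{eq:shift}
\int_u^v W(2s+\kappa a)\,ds=\int_{u+\kappa a/2}^{v+\kappa a/2}W(2s)\,ds\le\int_u^vW(2s)\,ds+\frac{\kappa H}2 .
\end{equation}
Let $w=\int_0^1W(s)\,ds$, which by periodicity equals $\int_0^1W(2s)\,ds$. Integrating \eqref{eq:bellman} and using \eqref{eq:shift} on each of the $z$ pieces gives
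\[
w\le\frac12+\gamma w+\frac{z\kappa H}{2}.
\]
Since $1-\gamma=1/H$, we get $\eta(\pi)\le w\le\frac H2(1+z\kappa H)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Let $\pi_0(s)=1-\bit{s}{H+1}$. This policy adds $1$ in position $H$ exactly when the shift has put a $0$ there. So each step shifts the digits and sets digit $H$ to $1$, with no carry. Starting from $s$, the leading digit at step $h$ is therefore $\bit{s}{h}$ for $h\le H$ and $1$ for $h>H$, and the action is $1-\bit{s}{H+h}$. Hence
\begin{equation}\label{eq:value}
V^{\pi_0}(s)=\sum_{h=1}^H\gamma^{h-1}\bit{s}{h}+H\gamma^H-\eps\sum_{h\ge1}\gamma^{h-1}\big(1-\bit{s}{H+h}\big).
\end{equation}
Each digit has mean $1/2$, so $\eta^\star\ge\eta(\pi_0)=\frac H2(1+\gamma^H-\eps)$. Finally, $\gamma^H-\eps=(1-\frac3H)\gamma^{H-1}$ and $\gamma^{H-1}=(1+\frac1{H-1})^{-(H-1)}\ge1/e$.
\end{proof}

\subsection{Tightness of the lower bound}\label{sec:tight}

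The proof above does not use the fact that $\pi_0$ is optimal. That fact is needed only to show that Theorem~\ref{thm:main} is tight.

\begin{theorem}[{\citealp[Theorem 4.2]{dong2019}}]\label{thm:optimal}
The policy $\pi_0$, which has $2^{H+1}$ pieces, is optimal at every state of $M_H$. The optimal value function is given by~\eqref{eq:value}.
\end{theorem}

\begin{theorem}\label{thm:tight}
Fix $\rho<1$, and let $z_\rho(H)$ be the least number of pieces of a policy for $M_H$ with $\eta(\pi)\ge\rho\,\eta^\star$. If $\rho\le e/(e+1)$, then $z_\rho(H)=1$. Otherwise $z_\rho(H)=\Theta(2^H/H)$, with constants depending on $\rho$.
\end{theorem}

The idea is to stay idle until the $k$ digits ending at position $H$ are all $1$, and to follow $\pi_0$ from then on. This saves a factor of about $2^k$ in pieces and wastes $O(2^k)$ steps on average, so we can afford to take $2^k$ proportional to $H$. Both theorems are proved in Appendix~\ref{app:proofs}.

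\section{Discussion and Conclusion}

The expressivity gap in $M_H$ is a boundary effect. The idle dynamics preserves the initial distribution, and the control is a tiny translation, so a policy can gain only at the endpoints of its pieces. One integration of the Bellman equation turns this into a bound of the right order. We close with two questions.
\begin{itemize}
\item[1.] For fixed $\rho\in(e/(e+1),1)$, does $z_\rho(H)\,H/2^H$ converge as $H\to\infty$?
\item[2.] \citet{dong2019} observe complex optimal policies for randomly generated piecewise linear dynamics. There the two actions do not differ by a small translation, so \eqref{eq:shift} is unavailable. Must near-optimal policies be complex in that setting as well?
\end{itemize}

\appendix

\section{Omitted Proofs in Section~\ref{sec:tight}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:optimal}}

This is the verification of \citet{dong2019}, shortened by comparing the two actions directly.

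\begin{proof}
Write $V=V^{\pi_0}$. It suffices to show that $\pi_0(s)$ maximizes $r(s,a)+\gamma V(f(s,a))$ over $a$. Indeed, then $V(s)\ge r(s,a)+\gamma V(f(s,a))$ for all $s$ and $a$. As $V$ is bounded, iterating this inequality gives $V\ge V^\pi$ for every $\pi$.

Let $x=f(s,0)$ and $y=f(s,1)=(x+\kappa)\bmod1$. These have the same digits beyond position $H$. By \eqref{eq:value}, action $1$ is worth $\Delta-\eps$ more than action $0$, where
\[
\Delta=\gamma\big(V(y)-V(x)\big)=\sum_{h=1}^H\gamma^h\big(\bit{y}{h}-\bit{x}{h}\big).
\]
If $\pi_0(s)=1$, then $\bit{x}{H}=0$ and $\Delta=\gamma^H>\eps$. If $\pi_0(s)=0$, then $\bit{x}{H}=1$. In this case adding $\kappa$ clears a run of ones in positions $p,\dots,H$, and sets digit $p-1$ if $p>1$. So $\Delta\le\gamma^{p-1}-(\gamma^p+\dots+\gamma^H)$. This bound equals $\eps/2$ when $p=H$. It is negative when $p<H$, because $\gamma\ge3/4$ gives $\gamma+\gamma^2>1$. Either way $\Delta<\eps$, as required.
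\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

\begin{proof}
By Theorem~\ref{thm:optimal}, $\eta^\star=\frac H2(1+\gamma^H-\eps)<\frac H2(1+\frac1e)$. The idle policy has one piece and earns $H/2$, which settles the case $\rho\le e/(e+1)$. For larger $\rho$ the lower bound is Theorem~\ref{thm:main}, and it remains to construct a policy.

For $1\le k\le H$, define
\[
G_k=\{s:\bit{s}{H-k+1}=\dots=\bit{s}{H}=1\},\qquad \pi_k(s)=\ind[s\in G_k]\,\pi_0(s).
\]
The policy $\pi_k$ plays $1$ on $2^{H-k}$ intervals, so it has at most $2^{H-k+1}+1$ pieces. Each of its steps shifts the digits and possibly changes digit $H$ from $0$ to $1$. Once the state is in $G_k$, it stays there and $\pi_k$ acts as $\pi_0$.

Let $\tau$ be the least $h\ge k$ such that the initial state has $\bit{s}{H+h-k+1}=\dots=\bit{s}{H+h}=1$. Under $\pi_k$ we have $s_{\tau+1}\in G_k$. So the trajectories of $\pi_k$ and $\pi_0$ have the same leading digit at all steps $h\le H$ and all steps $h>H+\tau$. Moreover, $\pi_k$ pays the fee at step $h$ only if $\bit{s}{H+h}=0$, in which case $\pi_0$ pays it too. Hence $V^{\pi_0}(s)-V^{\pi_k}(s)\le\tau$.

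The variable $\tau$ is the waiting time for $k$ consecutive heads of a fair coin. Its mean $t_k$ is finite and satisfies $t_k=t_{k-1}+1+t_k/2$ with $t_0=0$, so $t_k=2^{k+1}-2$. Therefore $\eta(\pi_k)\ge\eta^\star-2^{k+1}$.

Take the largest integer $k$ with $2^{k+1}\le(1-\rho)H/2$. For large $H$ it lies between $1$ and $H$. Since $\eta^\star\ge H/2$, we have $\eta(\pi_k)\ge\rho\,\eta^\star$. By the maximality of $k$, the policy $\pi_k$ has at most $1+\frac{16}{1-\rho}\cdot\frac{2^H}{H}$ pieces.
\end{proof}

\section{Extensions of the Lower Bound}\label{app:extension}

\subsection{Randomized policies}

Suppose a policy plays action $1$ with probability $p(s)$, and $[0,1)$ splits into $z$ intervals on each of which $p$ is monotone. This covers a softmax applied to a ReLU network with $z$ pieces. Define $W$ as before, with an expectation over the actions. Equation~\eqref{eq:bellman} becomes
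\[
W(s)=\bit{s}{1}+\gamma W(2s)+\gamma\,p(s)\big(W(2s+\kappa)-W(2s)\big).
\]
Now $p(s)=\int_0^1\ind[p(s)>\theta]\,d\theta$, and each set $\{p>\theta\}$ is a union of at most $z$ disjoint intervals. By \eqref{eq:shift}, the last term integrates to at most $z\kappa H/2$. So Lemma~\ref{lem:few} and Theorem~\ref{thm:main} hold unchanged.

\subsection{Lipschitz dynamics}

\citet[Definition C.1]{dong2019} also give a variant $M'_H$ with Lipschitz dynamics and five actions. Its states lie in $[0,1]$, and
\[
f(s,a)=\clip(2s+c_a),\qquad (c_0,\dots,c_4)=(0,\,-1,\,\kappa,\,\kappa-1,\,\kappa-2),
\]
where $\clip(x)$ is the point of $[0,1]$ nearest to $x$. The reward is $b(s)=\ind[1/2\le s<1]$, less the fee $\eps$ when $a\ge2$. Their Theorem~C.3 is an exponential lower bound for $M'_H$ at the ratio $0.99$. We obtain a stronger form by applying the argument of Lemma~\ref{lem:few} to a second moment.

\begin{theorem}
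Every policy $\pi$ for $M'_H$ with $z$ pieces satisfies
\[
\eta(\pi)\le\frac H2\left(1+\sqrt{\frac1H+\frac{(z+1)H}{2^{H+1}}}\right).
\]
Consequently, for fixed $\rho>e/(e+1)$, earning a fraction $\rho$ of the optimal reward of $M'_H$ requires $\Omega(2^H/H)$ pieces.
\end{theorem}

\begin{proof}
Let $W(s)=\sum_{h\ge1}\gamma^{h-1}b(s_h)$, so that $V^\pi\le W$, and let $U=[W-H/2]_+\in[0,H/2]$.

We first show that $U$ vanishes at both endpoints. Every transition $s\to s'$ satisfies $s'\bmod1\le2(s\bmod1)+\kappa$. For $s<1$ this holds because $s'\le2s+\kappa$, and for $s=1$ because $s'\in\{1,\kappa\}$. So a trajectory started at $0$ or $1$ has $s_h\bmod1\le(2^{h-1}-1)\kappa<1/2$, and hence $b(s_h)=0$, for all $h\le H$. Thus $W(0)$ and $W(1)$ are at most $H\gamma^H<H/2$, and $U(0)=U(1)=0$.

Extend $U$ to $\R$ with period $1$. Then $U(\clip(x))\le U(x)$ for all $x$. Subtracting $H/2=1/2+\gamma H/2$ from the Bellman equation for $W$ gives
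\[
U(s)\le\Big[b(s)-\tfrac12+\gamma\,U\big(2s+c_{\pi(s)}\big)\Big]_+ .
\]
Cut the pieces of $\pi$ at $1/2$, to obtain at most $z+1$ subintervals of $[0,1)$ on which both $b$ and $\pi$ are constant. Inequality~\eqref{eq:shift} holds for any bounded nonnegative Borel function, with its upper bound in place of $H$. On a subinterval where $b=\beta$, apply it to the periodic function $(\beta-\frac12+\gamma U)^2\le H^2/4$, noting that each $c_a$ is $0$ or $\kappa$ modulo $1$. Summing,
\[
\int_0^1U^2\le\int_0^1\Big(b(s)-\tfrac12+\gamma U(2s)\Big)^2ds+\frac{(z+1)\kappa H^2}{8}
=\frac14+\gamma^2\int_0^1U^2+\frac{(z+1)\kappa H^2}{8}.
\]
The cross term vanishes because $U(2s)$ has period $1/2$. Since $1-\gamma^2\ge1/H$, we get $\int_0^1U^2\le H/4+(z+1)\kappa H^3/8$. By Cauchy--Schwarz, $\eta(\pi)\le H/2+(\int_0^1U^2)^{1/2}$, which proves the first claim.

Every transition of $M_H$ is available in $M'_H$ with the same reward. So the bound of Lemma~\ref{lem:good} also holds for $M'_H$, and the second claim follows from the first.
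\end{proof}

\end{document}
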